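\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{cite}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\M}{\mathsf M}
\newcommand{\Q}{\mathsf Q}
\newcommand{\T}{\mathsf T}
\newcommand{\G}{\mathcal G}
\newcommand{\g}{\mathfrak g}
\newcommand{\bq}{\mathbf q}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dr}{dr}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Broadcast Control of Identical Unicycle Robots on Surfaces}
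\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether identical kinematic unicycles on a curved surface can be steered independently when all of them receive the same input. In the plane they cannot. On every smooth, complete, connected, oriented surface, we determine the reachable sets of such a swarm of any finite size. The only obstruction comes from orientation-preserving isometries of the universal cover: swarm states in which no two robots are related by such an isometry can be steered exactly to one another, even at a prescribed nonzero speed. We then let the swarm fill the unit tangent bundle. If the surface is compact and every such isometry is a deck transformation, the maps produced by common inputs approximate, in the \(C^\infty\) topology, exactly those volume-preserving diffeomorphisms that are isotopic to the identity with zero mean drift along the surface. Examples include ellipsoids and a plane with one bump.
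\end{abstract}

\section{Introduction}

Steering many systems with one input is the subject of ensemble control~\cite{LiKha09}. For planar unicycles, the usual designs exploit differences between the robots, such as unequal input gains or turning rates~\cite{BecBre12,BecOny14}. Some such device is needed. If identical unicycles in an empty plane share an input, each pose remains the image of the first under a fixed rigid motion.

Akhtar and Al Lawati~\cite{AkhAlL26}, building on~\cite{MccReyReh17}, model a unicycle on a surface in \(\R^3\) and design path-following feedback laws for one robot. Their controllers cancel the geometric terms by feedback linearization. The model also raises a question about what those terms make possible: \emph{can the surface itself tell identical robots apart, so that one input steers each of them to its own target, or along its own path?}

For two robots, the steering question is the rolling-body problem in another form, since two contact curves of rolling surfaces have the same speed and geodesic curvature. Agrachev and Sachkov proved that two complete, simply connected surfaces roll controllably if and only if they are not isometric~\cite[Ch.~24]{AgrSac04}; see~\cite{ChiGodKok13} for a survey. For \(N\) copies of a general system, Agrachev and Sarychev proved controllability for generic vector fields~\cite{AgrSar20}. That theorem does not apply here, because the two fields of a unicycle preserve a volume and satisfy a bracket identity on every surface.

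A swarm that fills the state space leads to control on a group of diffeomorphisms. Sufficient conditions and examples are given in~\cite{AgrSar22}, with Hamiltonian and volume-preserving counterparts in~\cite{KazPozSig25,AgrKaz26}. Most recently, Jiang and Chen~\cite{JiaChe26} and DeTurck~\cite{DeT26} constructed pairs of flows on spheres that generate dense subgroups, in the latter case also among volume-preserving maps. These generators are designed for the purpose. Ours are dictated by the metric: they are the geodesic flow and the rotation of the heading. To our knowledge, neither the orbits of \(N\ge3\) robots nor the closed group generated by these two flows has been determined for surfaces of variable curvature.

Two of our methods are borrowed. Producing polynomials in a parameter by Lie brackets is standard in ensemble control~\cite{LiKha09,BecBre12}; here the parameter is the Gaussian curvature, which changes as the robots move. Finding a module inside a Lie algebra and spreading it by a transitive group follows the strategy of Kaliman and Kutzschebauch in complex geometry~\cite{KalKut08}.

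The paper makes two contributions:
\begin{enumerate}
\item for finite swarms on a smooth, complete, connected, oriented surface, we describe all reachable sets. Between swarm states with no symmetrically placed pair of robots, we prove exact controllability at fixed speed. Among these states we also obtain simultaneous path following if the surface is analytic, and controllability with arbitrarily weak steering if it is analytic and compact; see Theorem~\ref{thm:finite};
\item for a compact surface of this kind whose universal cover has no orientation-preserving isometries other than deck transformations, we identify the \(C^\infty\) closure of the group of all maneuvers. We also show that this description fails on every other compact, connected, oriented surface; see Theorem~\ref{thm:continuum}.
\end{enumerate}

\noindent\textbf{Notation:}
Manifolds have no boundary, and manifolds, maps and tensor fields are \(C^\infty\) unless stated otherwise. Convergence means uniform convergence of all derivatives on compact sets. For a vector field \(Z\), we write \(e^{tZ}\) for its flow, \(L_Z\) for the Lie derivative, and \(\iota_Z\) for contraction. The imaginary unit is \(\ii\), and a subscript \(\CC\) denotes complexification.

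\section{Mathematical Preliminaries}

Let \(\mathcal Y\) be a family of complete vector fields on a manifold \(\mathsf Y\), and let \(G\) be the group generated by their flows. The family is \emph{bracket generating} at \(y\) if the Lie algebra that it generates spans \(\T_y\mathsf Y\). We use four standard facts; see~\cite[Chs.~2, 5, 8]{AgrSac04}.
\begin{enumerate}[label=\textbf{F\arabic*}]
\item\label{F:orbit} (Sussmann, Nagano.) Each \(G\)-orbit is a connected immersed submanifold. Its tangent space at \(y\) is spanned by the vectors \((g_*Z)(y)\), \(g\in G\), \(Z\in\mathcal Y\). This space contains the values at \(y\) of the generated Lie algebra, and it consists of these values if the data are analytic.
\item\label{F:chow} (Chow, Rashevsky.) If \(\mathcal Y\) is bracket generating on a connected open set, then any two points of that set are joined inside it by finitely many arcs of integral curves of the fields \(\pm Z\), \(Z\in\mathcal Y\).
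\item\label{F:krener} (Krener.) If \(\mathcal Y\) is bracket generating at \(y\), then the set reachable from \(y\) in forward time and the set from which \(y\) is so reachable both have nonempty interior.
\item\label{F:trotter} (Product formula.) If \(\mathsf Y\) is compact, the vector fields whose flows lie in a given closed group of diffeomorphisms form a closed linear space. The group contains the flow of every smooth time-dependent field with values in this space.
\end{enumerate}

We also need a local form of Nachbin's approximation theorem~\cite{Nac49}.

\begin{lemma}\label{lem:nachbin}
Let \(\mathcal F\subset C^\infty(\mathsf Y)\), let \(C\subset\mathsf Y\) be compact, and let \(\varphi\in C^\infty(\mathsf Y)\). Suppose that, for every \(y\in C\cap\supp\varphi\), the family \(\mathcal F\) separates \(y\) from every other point of \(C\) and its differentials span \(\T_y^*\mathsf Y\). Then polynomials in elements of \(\mathcal F\) approximate \(\varphi\) uniformly on \(C\), together with any finite number of derivatives in all directions of \(\mathsf Y\).
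\end{lemma}

\begin{proof}
By a partition of unity, it suffices to treat a function \(\varphi\) with compact support in a small neighborhood of one such point \(y\). Choose \(F_1,\dots,F_d\in\mathcal F\) that are coordinates on an open set \(O\ni y\). By compactness, this list extends to \(F=(F_1,\dots,F_k)\) with \(F(y)\notin F(C\setminus O)\). Let \(\chi\in C_c^\infty(\R^k)\) equal \(1\) near \(F(y)\) and vanish near \(F(C\setminus O)\).

If the support of \(\varphi\) is small enough, then \(\chi\circ F=1\) on it, and \(\varphi=h(F_1,\dots,F_d)\) on \(O\) for some \(h\in C_c^\infty(\R^d)\). Hence \(\varphi=(\chi h)\circ F\) near \(C\). Now approximate \(\chi h\) and its derivatives by polynomials.
\end{proof}

\section{Modeling}

Throughout, \(\M\) is a complete, connected, oriented Riemannian surface. Every connected regular level set of a smooth function on \(\R^3\) is of this kind. The state of a robot is a point \(q=(x,\tau)\) of the unit tangent bundle \(\pi:\Q\to\M\). Let \(\sigma\) be the heading \(\tau\) turned through a positive right angle. In intrinsic form, the model of~\cite{AkhAlL26} reads \(\dot x=v\tau\), \(\nabla_{\dot x}\tau=\omega\sigma\). A swarm of \(N\) robots with a common input \((v,\omega)\) therefore obeys
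\begin{equation}\label{eq:swarm}
\dot q_i=v\,X(q_i)+\omega\,V(q_i),\qquad i=1,\dots,N,
\end{equation}
where \(X\) generates the geodesic flow and \(V\) generates the \(2\pi\)-periodic rotation of the heading. The robots do not interact, and collisions are not modeled.

We regard functions on \(\M\), including the Gaussian curvature \(K\), as functions on \(\Q\). With \(H:=[V,X]\), the fields \(X,H,V\) form a frame and satisfy the structure equations~\cite{GuiKaz80}
\begin{equation}\label{eq:structure}
[V,X]=H,\quad [V,H]=-X,\quad [X,H]=KV.
\end{equation}
Let \(\alpha,\beta,\psi\) be the dual coframe. Then \(\dd\alpha=\psi\wedge\beta\) and \(\dd\beta=-\psi\wedge\alpha\), and all three fields preserve the volume form \(\Omega:=\alpha\wedge\beta\wedge\psi\). For a one-form \(\eta\), define a divergence-free field by \(\iota_{\curl\eta}\Omega=\dd\eta\). In particular,
\begin{equation}\label{eq:curls}
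\curl\alpha=-X,\qquad \curl\beta=-H.
\end{equation}

Inputs are piecewise constant, with finitely many switches in bounded time. An input on a bounded interval defines a diffeomorphism of \(\Q\), which sends the initial state to the final state. We call it a \emph{maneuver}. The maneuvers form a group \(\G\), which acts diagonally on swarm states \(\bq=(q_1,\dots,q_N)\in\Q^N\).

Let \(\widetilde\Q\) be the unit tangent bundle of the universal cover of \(\M\), and let \(S\) be the group of orientation-preserving isometries of that cover. It is a Lie group that acts freely and properly on \(\widetilde\Q\)~\cite{Kob72}. It contains the deck transformations and preserves the lifts of \(X\) and \(V\).

Two states in \(\Q\) are \emph{twins} if their lifts lie in one \(S\)-orbit. The surface is \emph{asymmetric} if no two distinct states are twins, that is, if \(S\) consists of the deck transformations. The set of \emph{twin-free} swarm states is
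\[
\mathcal X_N:=\{\bq\in\Q^N: q_i,q_j\text{ are not twins for }i\ne j\}.
\]
It is invariant under \(\G\).

\begin{lemma}\label{lem:twins}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item States \(q,q'\) are twins if and only if \(K(gq)=K(gq')\) for all \(g\in\G\).
\item If \(K\) is not constant, then \(\dim S\le1\), and \(\mathcal X_N\) is open, dense and connected for every \(N\).
\end{enumerate}
\end{lemma}

\begin{proof}
Isometries preserve \(K\) and commute with lifted maneuvers, which gives one direction of (i). For the other, recall the Cartan--Ambrose--Hicks theorem~\cite{Amb56}. It states that a linear isometry between tangent spaces of complete, simply connected manifolds extends to an isometry if its parallel transports along corresponding broken geodesics match the curvature tensors. Corresponding broken geodesics are produced by a common input that alternates between turning in place and driving straight. On a surface, \(K\) determines the curvature tensor. This proves (i).

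For (ii), work on the universal cover and choose \(x\) with \(\dd K(x)\ne0\). The \(S\)-orbit of the unit vector along \(\grad K(x)\) lies in the curve of unit gradient vectors over the regular part of \(\{K=K(x)\}\). Thus \(\dim S\le1\). Since the action is free and proper, twin pairs form a closed submanifold of \(\widetilde\Q^2\) of codimension \(3-\dim S\ge2\). Removing finitely many closed submanifolds of codimension at least two from \(\widetilde\Q^N\) leaves an open, dense, connected set. Its projection is \(\mathcal X_N\).
\end{proof}

\begin{remark}\label{rem:constant}
If \(K\) is constant, then all states are twins. By~\eqref{eq:structure}, \(\spn_\R\{X,H,V\}\) is a Lie algebra, so it is invariant under \(\G\). Hence every orbit in \(\Q^N\) has dimension three. This covers the plane and the round sphere used for the simulation in~\cite{AkhAlL26}.
\end{remark}

\section{Problem Formulation}

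Fix a speed \(\bar v\neq0\). The first problem concerns finitely many robots.

\begin{problem}[Finite swarms]\label{prob:finite}
Given an initial state \(\bq\in\Q^N\), decide whether one input in~\eqref{eq:swarm} can
\begin{enumerate}[label=\textbf{P1.\arabic*},leftmargin=*]
\item\label{P11} steer the swarm to a prescribed state \(\bq'\);
\item\label{P12} do so with \(v\equiv\bar v\), and possibly with a bound on \(|\omega|\);
\item\label{P13} make each robot converge to a prescribed motion along its own path.
\end{enumerate}
\end{problem}

In the second problem a robot starts from every state, so the target is a map.

\begin{problem}[Continuum swarms]\label{prob:continuum}
For compact \(\M\), determine the diffeomorphisms of \(\Q\) that are
\begin{enumerate}[label=\textbf{P2.\arabic*},leftmargin=*]
\item\label{P21} limits of maneuvers;
\item\label{P22} limits of maneuvers with \(v\equiv\bar v\).
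\end{enumerate}
\end{problem}

The answer involves a version of the classical flux. Let \(\M\) be compact, and let \(\Phi_t\), \(0\le t\le1\), be an isotopy from the identity to a diffeomorphism that preserves \(\Omega\). Write \(c_q(t):=\pi(\Phi_t(q))\). The \emph{drift} of the isotopy is the class in \(H_1(\M;\R)\) whose pairing with a closed one-form \(\lambda\) on \(\M\) is
\[
\frac1{\operatorname{vol}\Q}\int_\Q\Big(\int_{c_q}\lambda\Big)\,\Omega(q).
\]
This expression vanishes for exact \(\lambda\), because \(\Phi_1\) preserves \(\Omega\). The drift is unchanged by homotopies with fixed endpoints, and it is additive when one isotopy is followed by another. If \(\Phi_1\) is the identity, all the loops \(c_q\) are homologous, so the drift lies in the lattice \(H_1(\M;\mathbb Z)\).

The flow of a divergence-free field \(Z_t\) has drift \(\int_0^1\dr(Z_t)\,\dd t\), where
\begin{equation}\label{eq:drift}
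\langle\lambda,\dr(Z)\rangle:=\frac1{\operatorname{vol}\Q}\int_\Q\pi^*\lambda\wedge\iota_Z\Omega .
\end{equation}
Let \(\mathcal D\) be the set of diffeomorphisms of \(\Q\) that preserve \(\Omega\) and are joined to the identity by an isotopy with zero drift. If \(\M\) is diffeomorphic to a sphere, the drift condition is vacuous.

\section{Broadcast Control Scheme 1: Finite Swarms}

We first show that a robot can be addressed individually when the curvature under it is nonzero and differs from the curvature under all the others. Let \(\mathfrak l\) be the Lie algebra generated by \(X\) and \(V\).

\begin{lemma}\label{lem:address}
Let \(\bq\in\Q^N\). Suppose that \(K(q_i)\ne0\) and that \(K(q_j)\ne K(q_i)\) for all \(j\ne i\). Then, for every \(w\in\T_{q_i}\Q\), there is \(Z\in\mathfrak l\) with \(Z(q_i)=w\) and \(Z(q_j)=0\) for all \(j\neq i\).
\end{lemma}

\begin{proof}
For \(f\in C^\infty(\M)\), set
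\[
X_f:=fX+(Hf)V,\qquad H_f:=fH-(Xf)V.
\]
Since \(Vf=0\), \eqref{eq:structure} gives \(VHf=-Xf\) and \(VXf=Hf\). Hence \([V,X_f]=H_f\) and \([V,H_f]=-X_f\), and so
\begin{align*}
[KV,X_f]&=KH_f-f(XK)V=H_{Kf},\\
[KV,H_f]&=-KX_f-f(HK)V=-X_{Kf}.
\end{align*}
As \(X,H,KV\in\mathfrak l\), it follows that \(X_f,H_f\in\mathfrak l\) whenever \(f=P(K)\) for a polynomial \(P\).

Choose \(P\) equal to \(1\) at \(K(q_i)\) and to \(0\) at the other values \(K(q_j)\), with \(P'=P''=0\) at all these values. Then \(X_f,H_f\) have the same first jets as \(X,H\) at \(q_i\), and zero first jets at the other \(q_j\). Thus \(X_f,H_f,[X_f,H_f]\) vanish at the other \(q_j\). At \(q_i\) they equal \(X,H,KV\), which form a basis.
\end{proof}

The next proposition moves the swarm to a state where Lemma~\ref{lem:address} applies.

\begin{proposition}\label{prop:transitive}
If \(\mathcal X_N\) is nonempty, then it is a single \(\G\)-orbit, of dimension \(3N\).
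\end{proposition}

\begin{proof}
We use induction on \(N\). The case \(N=1\) holds because \(X,H,V\) form a frame. Let \(N\ge2\) and \(\bq\in\mathcal X_N\); then \(K\) is not constant.

The orbit of \(\bq\) contains a state that satisfies the hypothesis of Lemma~\ref{lem:address} for some \(i\). Indeed, if \(N=2\), Lemma~\ref{lem:twins}(i) gives a maneuver after which the two curvature values differ, and one of them is nonzero. If \(N\ge3\), the induction hypothesis lets us move the first \(N-1\) robots to states with distinct nonzero curvature values, since such states are twin-free. The last robot then shares its value with at most one of them, so one of the others qualifies.

At this state, the tangent space of the orbit contains the \(i\)th factor of the tangent space of \(\Q^N\), by Lemma~\ref{lem:address} and~\ref{F:orbit}. It also projects onto the product of the remaining factors, by~\ref{F:orbit} and the induction hypothesis. Thus every orbit in \(\mathcal X_N\) has dimension \(3N\) and is open. Since \(\mathcal X_N\) is connected, there is only one.
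\end{proof}

\begin{lemma}\label{lem:speed}
For every \(\bar v\neq0\), each maneuver is a limit of maneuvers with \(v\equiv\bar v\).
\end{lemma}

\begin{proof}
The set of such limits is closed under composition. By rescaling time, it contains \(e^{t(vX+\omega V)}\) for \(t\ge0\) and \(v/\bar v>0\). It contains every rotation \(e^{\theta V}=\lim_{s\downarrow0}e^{s\bar vX+\theta V}\). Conjugation by the half-turn \(e^{\pi V}\) changes the sign of \(v\), which gives the remaining constant inputs.
\end{proof}

We can now answer Problem~\ref{prob:finite}. Distances refer to any fixed Riemannian metric on \(\Q^N\).

\begin{theorem}\label{thm:finite}
Let \(\M\) be a smooth, complete, connected, oriented surface, and let \(N\ge1\).
\begin{enumerate}[label=(\roman*)]
\item A state \(\bq\in\Q^N\) can be steered to \(\bq'\) if and only if they have lifts to \(\widetilde\Q^N\) such that, for all \(i,j\) and all \(\gamma\in S\),
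\begin{equation}\label{eq:relations}
\tilde q_j=\gamma\tilde q_i\iff\tilde q_j'=\gamma\tilde q_i'.
\end{equation}
For each \(N\ge2\), the swarm is controllable on the set of \(N\)-tuples of distinct states if and only if \(\M\) is asymmetric.
\item Any \(\bq\in\mathcal X_N\) can be steered to any \(\bq'\in\mathcal X_N\) with \(v\equiv\bar v\). If \(\M\) is compact and real analytic, one can also require \(|\omega|\le\bar\omega\), for any given \(\bar\omega>0\).
\item Let \(\M\) be real analytic, and let \(\mathbf r:[1,\infty)\to\mathcal X_N\) and \(\delta:[1,\infty)\to(0,\infty)\) be continuous. For every \(\bq(0)\in\mathcal X_N\), there is an input such that \(\operatorname{dist}(\bq(t),\mathbf r(t))<\delta(t)\) for all \(t\ge1\).
\end{enumerate}
\end{theorem}

\begin{proof}
Condition~\eqref{eq:relations} is necessary because \(S\) commutes with lifted maneuvers. Conversely, assume~\eqref{eq:relations} and select one robot from each twin class. Proposition~\ref{prop:transitive}, applied to the universal cover, steers the selected robots to their lifted targets. By~\eqref{eq:relations}, the other robots arrive at theirs.

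If \(\M\) is asymmetric, \(\mathcal X_N\) is the set of all tuples of distinct states. Suppose that \(\M\) is not asymmetric and \(N\ge2\). If \(K\) is constant, Remark~\ref{rem:constant} excludes controllability. Otherwise, a tuple containing two distinct twins cannot reach the nonempty set \(\mathcal X_N\). This proves (i).

For (ii), let \(O\subset\mathcal X_N\) be the open set on which \eqref{eq:swarm} is bracket generating. It is all of \(\Q\) if \(N=1\). If \(N\ge2\), it contains all states with distinct nonzero curvature values, by Lemma~\ref{lem:address}, so it is nonempty. Proposition~\ref{prop:transitive} and Lemma~\ref{lem:speed} steer \(\bq'\) to some \(\bq''\in O\) at speed \(-\bar v\). Reversing time steers \(\bq''\) to \(\bq'\) at speed \(\bar v\).

The fields \(\bar vX+\omega V\) also generate \(\mathfrak l\). Hence, by~\ref{F:krener}, all states in some nonempty open subset of \(\mathcal X_N\) can be steered to \(\bq''\) at speed \(\bar v\). A second use of Proposition~\ref{prop:transitive} and Lemma~\ref{lem:speed} steers \(\bq\) into this subset at speed \(\bar v\).

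If \(\M\) is analytic, then \(O=\mathcal X_N\) by~\ref{F:orbit} and Proposition~\ref{prop:transitive}. Suppose also that \(\M\) is compact, and allow only the fields \(Y_\pm:=\bar vX\pm\bar\omega V\). Let \(A\) be the interior of the set reachable from \(\bq\), and let \(B\) be the interior of the set from which \(\bq'\) is reachable. Both are nonempty by~\ref{F:krener}.

For \(t\ge0\), the maps \(e^{tY_\pm}\) send \(A\) into itself and preserve the finite product volume. Therefore \(hA=A\) up to a null set for every \(h\) in the group that they generate. By~\ref{F:chow}, some \(hA\) meets \(B\). The intersection is open, so it has positive volume, and hence \(A\cap B\ne\emptyset\). This proves (ii).

For (iii), choose times \(1=t_0<t_1<\cdots\) tending to infinity and connected open sets \(O_k\subset\mathcal X_N\) that contain \(\mathbf r([t_k,t_{k+1}])\). With a fine enough subdivision, the diameter of \(O_k\) can be taken smaller than the minimum of \(\delta\) on \([t_k,t_{k+1}]\). Steer \(\bq(0)\) to \(\mathbf r(1)\) by (i), and then steer \(\mathbf r(t_k)\) to \(\mathbf r(t_{k+1})\) inside \(O_k\) by~\ref{F:chow}. Since \eqref{eq:swarm} is linear in the input, each motion can be rescaled to its allotted time.
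\end{proof}

Statements (i)--(iii) address \ref{P11}--\ref{P13}, respectively. For~\ref{P13}, let each component of a twin-free reference \(\mathbf r\) run along the unit tangent lift \(\mathsf\Gamma_i\) of a path, which is the path-following manifold of~\cite{AkhAlL26}. With \(\delta(t)=e^{-t}\), every robot converges exponentially to its own \(\mathsf\Gamma_i\). This is an open-loop statement: the input depends on the initial state and may be unbounded.

\begin{remark}
The same induction extends the rolling theorem of~\cite[Ch.~24]{AgrSac04} to \(N\) bodies. Let robot \(i\) move on its own complete, connected, oriented surface \(\M_i\). Assume that no two of the universal covers are related by an orientation-preserving isometry. Then the swarm is controllable on the whole product of the unit tangent bundles.

Indeed, this product is connected, Lemma~\ref{lem:address} is local, and the Cartan--Ambrose--Hicks theorem gives the step \(N=2\). No two of the surfaces have the same constant curvature. If the flat one, when there is one, is listed last, then the first \(N-1\) robots can again be given distinct nonzero curvature values.
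\end{remark}

\section{Broadcast Control Scheme 2: Continuum Swarms}

Theorem~\ref{thm:finite} prescribes a maneuver at finitely many states and says nothing about its values elsewhere. To control the whole map, we study
\[
\g:=\overline{\spn}\{g_*X,\ g_*V: g\in\G\}.
\]
This space is closed and \(\G\)-invariant. The flows of its spanning fields lie in \(\G\), so differentiating along them shows that \(\g\) is a Lie algebra. It consists of divergence-free fields and contains \(\mathfrak l\). Define
\[
E:=\{\text{one-forms }\eta\text{ on }\Q:\ \curl\eta\in\g\}.
\]
The operator \(\curl\) commutes with volume-preserving diffeomorphisms. Hence \(E\) is a closed linear space, invariant under \(\G\) and under \(L_Z\) for all \(Z\in\g\). It contains \(\alpha\) and \(\beta\) by~\eqref{eq:curls}. We shall prove that it contains every one-form when \(\M\) is asymmetric.

As in~\cite{GuiKaz80}, we expand in Fourier series in the heading. A complex tensor field \(T\) has \emph{mode} \(n\in\mathbb Z\) if \(L_VT=\ii nT\). Modes add under products, contractions and Lie derivatives. Every \(T\) is the convergent sum of its components
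\[
T_n=\frac1{2\pi}\int_0^{2\pi}e^{-\ii n\theta}(e^{\theta V})^*T\,\dd\theta .
\]
The spaces \(\g_\CC\) and \(E_\CC\) are closed and rotation invariant, so they contain the components of their elements.

The first lemma combines Lie derivatives so that all derivatives of the form cancel.

\begin{lemma}\label{lem:star}
Let \(\eta\in E_\CC\) have mode \(n\ne0\) and satisfy \(\eta(V)=0\). Let \(Z\in\g_\CC\) have mode \(m\). Then \(E_\CC\) contains \(K\eta\) and
\begin{equation}\label{eq:star}
Z\star\eta:=(n+m)(ZK)\,\eta-m\,\eta(Z)\,\dd K .
\end{equation}
\end{lemma}

\begin{proof}
Recall that \(KV\in\g\). For every one-form \(\mu\),
\[
L_{KV}\mu=KL_V\mu+\mu(V)\,\dd K.
\]
Thus \(L_{KV}\eta=\ii nK\eta\), which gives the first claim. The form \(L_Z\eta\) has mode \(n+m\), and \((L_Z\eta)(V)=\eta([V,Z])=\ii m\,\eta(Z)\). Therefore
\[
Z\star\eta=(n+m)L_Z(K\eta)+\ii L_{KV}L_Z\eta\in E_\CC.\qedhere
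\]
\end{proof}

The operation~\eqref{eq:star} becomes ordinary multiplication after we add a variable. Set
\begin{gather*}
D:=X-\ii H,\qquad \vartheta:=\alpha-\ii\beta,\qquad a:=DK,\\
\rho:=|a|^2=\|\grad K\|^2,\qquad \nu:=(XK)\beta-(HK)\alpha.
\end{gather*}
Then \(D\), \(\vartheta\) and \(a\) have mode \(1\), while \(\nu\) has mode \(0\). Moreover,
\begin{equation}\label{eq:pairings}
\begin{gathered}
\vartheta(D)=0,\qquad\vartheta(\bar D)=2,\\
\nu(D)=-\ii a,\qquad\bar a\,\vartheta=\dd K-\ii\nu .
\end{gathered}
\end{equation}
Let \(\epsilon\) be the coordinate on the second factor of \(\Q\times\R\). To a function \(f=f_0+\epsilon f_1+O(\epsilon^2)\) on \(\Q\times\R\) we assign a one-form on \(\Q\), and to a vector field \(Z\) on \(\Q\) we assign a function on \(\Q\times\R\):
\begin{align*}
\Theta(f)&:=(Vf_0)\,\nu+f_1\,\dd K,\\
\widehat Z&:=ZK-\epsilon\,V\big(\nu(Z)\big).
\end{align*}
Both maps are linear, commute with complex conjugation, and preserve modes. A \emph{monomial} is a finite, possibly empty, product of factors \(K\) and \(\widehat Z\), where each \(Z\in\g_\CC\) has a single mode.

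\begin{lemma}\label{lem:monomial}
If \(P\) is a monomial whose factors have total mode at least \(-1\), then \(\Theta\big((1-3\epsilon)aP\big)\in E_\CC\).
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:star} and~\eqref{eq:pairings}, \(E_\CC\) contains \(D\star\vartheta=2a\vartheta\) and
\[
\bar D\star(a\vartheta)=\rho\,\vartheta+2a\,\dd K=-\ii a\,\nu+3a\,\dd K.
\]
The last form is \(-\Theta((1-3\epsilon)a)\), so the claim holds for \(P=1\).

Let \(f\) have mode \(n\neq0\) and let \(Z\) have mode \(m\). The form \(\Theta(f)=\ii nf_0\nu+f_1\dd K\) annihilates \(V\), and \(K\Theta(f)=\Theta(Kf)\). Substitution in~\eqref{eq:star} gives
\begin{align*}
\tfrac1n\,Z\star\Theta(f)
&=\ii(n+m)(ZK)f_0\,\nu\\
&\quad+\big((ZK)f_1-\ii m\,\nu(Z)f_0\big)\dd K\\
&=\Theta(\widehat Zf).
\end{align*}
By Lemma~\ref{lem:star}, we may therefore attach the factors of \(P\) one at a time, provided that the mode is nonzero before each step. Attach the factors of nonnegative mode first. The mode starts at \(1\) and does not decrease during these steps. The remaining steps lower it strictly to a final value that is at least \(0\). Thus it is positive before every step.
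\end{proof}

We next verify the hypotheses of Lemma~\ref{lem:nachbin} for the family of real functions
\[
\mathcal F:=\{K\}\cup\{\widehat Z:Z\in\g\}\subset C^\infty(\Q\times\R).
\]

\begin{lemma}\label{lem:rank}
Let \(\M\) be asymmetric. There is a nonempty, open, rotation-invariant set \(U\subset\{a\ne0\}\) such that, for every \(q\in U\), the family \(\mathcal F\) separates \((q,0)\) from every other point of \(\Q\times\{0\}\), and its differentials span \(\T^*_{(q,0)}(\Q\times\R)\).
\end{lemma}

\begin{proof}
Since \(K\) is not constant, \(\Q_*:=\{a\neq0\}\) is nonempty. Let \(q\in\Q_*\) and \(q'\ne q\). By Proposition~\ref{prop:transitive} with \(N=2\) and~\ref{F:orbit}, there is \(Z\in\g\) with \((ZK)(q)\ne0\) and \(Z(q')=0\). This gives separation at every point of \(\Q_*\).

Let \(q_0\in\Q_*\) maximize the dimension \(r\) of the span of the covectors \(\dd(ZK)\), \(Z\in\g\), and choose \(r\) of these functions that are independent at \(q_0\). By maximality, every \(ZK\) is constant on their connected common level sets near \(q_0\). These sets have dimension \(3-r\), so separation forces \(r=3\).

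We claim that \(\dd\epsilon\) lies in the span of \(\dd\mathcal F\) at \((q_0,0)\). Put \(p:=Da\) and \(b:=\bar Da\). The function \(b\) is real, because \([D,\bar D]=2\ii KV\) annihilates \(K\). Using \([V,D]=\ii D\), we find the following elements of \(\g_\CC\), indexed by their modes:
\begin{align*}
Z_2&:=-\ii[D,[KV,D]]=2aD+\ii pV,\\
Z_3&:=[D,Z_2]=3pD+\ii(Dp)V,\\
Z_1&:=[\bar D,Z_2]=2bD-p\bar D+\ii(\bar Dp-4aK)V.
\end{align*}
If \(Z=u_1D+u_2\bar D+u_3V\) has mode \(m\), then~\eqref{eq:pairings} gives \(\widehat Z=(1-m\epsilon)u_1a+(1+m\epsilon)u_2\bar a\). Writing \(W:=\widehat{\bar D}\), we obtain
\begin{gather*}
W=(1-\epsilon)\bar a,\qquad \widehat Z_3=3(1-3\epsilon)pa,\\
\widehat Z_1=2(1-\epsilon)ba-(1+\epsilon)p\bar a .
\end{gather*}
Let \(R:=\im(p\bar a^2)\). Modulo \(\epsilon^2\),
\begin{gather*}
|W|^2\equiv(1-2\epsilon)\rho,\qquad \im(\widehat Z_1W)\equiv-R,\\
\im(\widehat Z_3W^3)\equiv3(1-6\epsilon)\rho R .
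\end{gather*}
The three left-hand sides are real polynomials in elements of \(\mathcal F\). If \(R(q_0)\neq0\), the claim follows by differentiating
\[
\tfrac13\im(\widehat Z_3W^3)+|W|^2\im(\widehat Z_1W)\equiv-4\epsilon\rho R
\]
at \((q_0,0)\).

Suppose instead that \(R(q_0)=0\). Since \(D\rho=p\bar a+ab\), we have \(\im(\bar a\,D\rho)=R\). Thus \(D\rho\) is a real multiple of \(DK\) at \(q_0\). As \(V\rho=VK=0\), the covector \(\dd\rho\) is a multiple of \(\dd K\) there. The claim now follows from \(\dd|W|^2=\dd\rho-2\rho\,\dd\epsilon\) at \((q_0,0)\).

The claim and \(r=3\) show that \(\dd\mathcal F\) has rank four at \((q_0,0)\). Let \(U\) be the set of all points of \(\Q_*\) with this property. It is open, and it is rotation invariant because \(\mathcal F\) is.
\end{proof}

These lemmas determine \(\g\). Compactness is not needed for this step.

\begin{proposition}\label{prop:algebra}
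If \(\M\) is asymmetric, then
\[
\g=\R V+\{\curl\eta:\eta\text{ is a one-form on }\Q\}.
\]
\end{proposition}

\begin{proof}
The right-hand side consists of the divergence-free fields \(Z\) for which the cohomology class of \(\iota_Z\Omega\) is a multiple of that of \(\iota_V\Omega\). It is closed and \(\G\)-invariant, and it contains \(X\) and \(V\). Hence it contains \(\g\). It remains to show that \(E\) contains every one-form.

We first prove that
\begin{equation}\label{eq:module}
u\,\dd K\in E\quad\text{for all }u\in C_c^\infty(U).
\end{equation}
By Fourier expansion and conjugation, it suffices to show that \(u\,\dd K\in E_\CC\) for complex \(u\in C_c^\infty(U)\) of mode \(n\ge0\). Apply Lemmas~\ref{lem:nachbin} and~\ref{lem:rank} to the real and imaginary parts of \(\epsilon u/a\), on compact sets exhausting \(\Q\times\{0\}\). This gives complex polynomials \(P_k\) in elements of \(\mathcal F\) whose Taylor coefficients of orders \(0\) and \(1\) in \(\epsilon\) converge to \(0\) and \(u/a\).

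Replacing each field in \(P_k\) by a long enough partial Fourier sum, we may assume that \(P_k\) is a linear combination of monomials. Projecting onto mode \(n-1\), which is the mode of \(u/a\), we may assume that all of them have total mode \(n-1\ge-1\). By Lemma~\ref{lem:monomial}, the forms \(\Theta((1-3\epsilon)aP_k)\) lie in \(E_\CC\). They converge to \(\Theta(\epsilon u)=u\,\dd K\), which proves~\eqref{eq:module}.

Next, define
\[
\Lambda_q:=\spn\{\dd(K\circ g)(q):g\in\G,\ g(q)\in U\}.
\]
These subspaces are nonzero and are permuted by the transitive group \(\G\), so they have a constant dimension \(r\ge1\). They are locally spanned by \(r\) exact forms. Their annihilators therefore define a \(\G\)-invariant foliation of codimension \(r\). If \(r<3\), there are two distinct states on one leaf, and there are two states on different leaves. Proposition~\ref{prop:transitive} gives a maneuver that takes the first pair to the second, which is impossible. Thus \(\Lambda_q=\T_q^*\Q\) for all \(q\).

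By a partition of unity, every compactly supported one-form is now a finite sum of forms \(g^*(u\,\dd K)\), with \(g\in\G\) and \(u\in C_c^\infty(U)\). These lie in \(E\) by~\eqref{eq:module}. Since \(E\) is closed, it contains every one-form.
\end{proof}

Passing from vector fields to flows gives the second main result.

\begin{theorem}\label{thm:continuum}
Let \(\M\) be a smooth, compact, connected, oriented surface. Let \(\overline\G\) be the \(C^\infty\) closure of \(\G\) in the diffeomorphism group of \(\Q\).
\begin{enumerate}[label=(\roman*)]
\item One has \(\overline\G\subset\mathcal D\), and the maneuvers with \(v\equiv\bar v\) are dense in \(\overline\G\).
\item If \(\M\) is asymmetric, then \(\overline\G=\mathcal D\).
\item If \(\M\) is not asymmetric, then \(\overline\G\ne\mathcal D\).
\end{enumerate}
\end{theorem}

\begin{proof}
We first note that a divergence-free field \(Z\) satisfies \(\dr(Z)=0\) if and only if it is a curl plus a multiple of \(V\). To see this, consider the functional \(\ell_Z([\mu]):=\int_\Q\mu\wedge\iota_Z\Omega\) on \(H^1(\Q;\R)\). By Poincar\'e duality, \(\ell_Z=0\) exactly when \(Z\) is a curl. Up to a positive factor, \(\ell_V\) is integration over a fiber of \(\pi\). By the Gysin sequence, its kernel is \(\pi^*H^1(\M;\R)\). By~\eqref{eq:drift}, \(\dr(Z)=0\) means that \(\ell_Z\) vanishes on this kernel, that is, that \(\ell_Z\in\R\ell_V\).

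In particular, \(\G\subset\mathcal D\) by~\eqref{eq:curls}. Let maneuvers \(g_k\) converge to a diffeomorphism \(\Phi\), which then preserves \(\Omega\). For large \(k\), interpolation along short geodesics of \(\Q\) joins the identity to \(\Phi\circ g_k^{-1}\) by an isotopy whose drift tends to zero. Hence \(\Phi\) is the endpoint of isotopies whose drifts tend to zero. Any two of these drifts differ by an element of the lattice \(H_1(\M;\mathbb Z)\), so they eventually vanish. Together with Lemma~\ref{lem:speed}, this proves (i).

For (ii), let \(\Phi_t\) be an isotopy with zero drift from the identity to \(\Phi\in\mathcal D\). By Moser's theorem with parameters~\cite{Mos65}, an isotopy whose endpoints preserve \(\Omega\) can be deformed, with fixed endpoints, into one that preserves \(\Omega\) at all times. We may thus assume that \(\Phi_t\) is generated by divergence-free fields \(Z_t\).

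Let \(c(t):=\int_0^t\dr(Z_s)\,\dd s\), so that \(c(0)=c(1)=0\). On the image of \(\dr\), choose a linear map \(c\mapsto Y_c\) into the divergence-free fields with \(\dr(Y_c)=c\). The isotopy
\[
\Psi_t:=e^{-Y_{c(t)}}\circ\Phi_t
\]
also joins the identity to \(\Phi\). Its restriction to \([0,t]\) is homotopic, with fixed endpoints, to the original isotopy on \([0,t]\) followed by the unit-time flow of \(-Y_{c(t)}\). This restriction therefore has zero drift for every \(t\). It follows that \(\dr\) vanishes on the generator of \(\Psi_t\) at all times, so the generator lies in \(\g\) by Proposition~\ref{prop:algebra}. The fields that span \(\g\) have their flows in \(\G\). Hence \(\Phi\in\overline\G\) by~\ref{F:trotter}.

For (iii), suppose first that \(K\) is not constant, and let \(q\ne q'\) be twins. Their twin class is a closed submanifold of dimension at most one. Choose a curl that is supported near \(q'\) and is not tangent to this class at \(q'\). Its short-time flow lies in \(\mathcal D\), fixes \(q\), and moves \(q'\) out of the class. It does not lie in \(\overline\G\), whose elements preserve the closed twin relation.

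If \(K\) is constant, every \(\Phi\in\overline\G\) preserves \(\spn_\R\{X,H,V\}\), by Remark~\ref{rem:constant}. If such a \(\Phi\) is the identity on a nonempty open set, it fixes each of these fields. It then commutes with the transitive group \(\G\), so it is the identity everywhere. Thus no nontrivial flow map of a curl with small support lies in \(\overline\G\).
\end{proof}

On a compact asymmetric surface, \ref{P21} and~\ref{P22} therefore have the same answer, namely \(\mathcal D\).

\begin{remark}
By~\ref{F:trotter}, \(\overline\G\) is the closed group generated by \(e^{tX}\) and \(e^{tV}\). Hence, for a smooth metric on the two-sphere, the geodesic flow and the rotation flow generate a dense subgroup of the identity component of the volume-preserving diffeomorphism group of \(\Q\) if and only if the metric has no orientation-preserving isometry other than the identity.
\end{remark}

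\section{Examples}

\emph{A plane with one bump.} Let \(\M\) be the graph of a nonzero, compactly supported, rotationally symmetric function. Since \(\dim S\le1\), the rotations about the axis form the identity component of \(S\). Every element of \(S\) preserves their unique common fixed point, so \(S\) consists of these rotations. By Theorem~\ref{thm:finite}(ii), robots at distinct distances from the axis can be given arbitrary headings and any positions at distinct distances, at fixed speed. This holds even if all of them start and finish on flat ground, where the brackets of~\eqref{eq:swarm} span only three dimensions.

\emph{An ellipsoid.} By the Cohn-Vossen rigidity theorem, every isometry of a compact surface in \(\R^3\) with \(K>0\) extends to an isometry of \(\R^3\)~\cite{Spi99}. For an ellipsoid with three different semi-axes, \(S\) therefore consists of the identity and the half-turns about the axes. Any number of robots with distinct states over one open octant can be rearranged arbitrarily over that octant, with the motion allowed to leave it. This can be done at fixed speed and under any positive steering bound, however close the ellipsoid is to a sphere.

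\emph{An asymmetric level set.} Let \(\M=\phi^{-1}(0)\), where
\[
\phi(x)=x_1^4+x_2^4+x_1^2+2x_2^2+x_3^2+x_1+x_2-1 .
\]
The Hessian of \(\phi\) is positive definite, so \(\M\) is an analytic sphere with \(K>0\). The polynomial \(\phi\) is irreducible, because \(x_3^2-\phi\) is not a square. An isometry of \(\R^3\) that preserves \(\M\) thus preserves \(\phi\) up to a factor. Comparing terms of degrees four, three, two and one leaves only the identity and \(x_3\mapsto-x_3\). The latter reverses the orientation of \(\M\), so \(\M\) is asymmetric. By Theorem~\ref{thm:continuum}, fixed-speed maneuvers approximate every volume-preserving diffeomorphism of \(\Q\) that is isotopic to the identity.

\section{Conclusion}

Variable curvature allows one input to steer identical unicycles independently. On a complete, connected, oriented surface, a finite swarm is constrained only by the orientation-preserving isometries of the universal cover that relate pairs of its robots. If the surface is also compact and asymmetric, a continuum swarm is constrained, up to \(C^\infty\) approximation, only by volume, isotopy class and mean drift. The proofs give no bound on the length of the required inputs. Its growth with the number of robots, and as the curvature approaches a constant, remains to be determined.

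\end{document}
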